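\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{defn}{Definition}
\newtheorem*{hyp}{Hypothesis}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Neu}{\mathrm{Neu}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\df}{def}

\title{On a random product formula for selfadjoint boundary relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

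\begin{document}
\maketitle

\begin{abstract}
We study the evolution obtained when a fast Markov chain switches between
finitely many Staffans--Weiss block operator matrices which differ only in their
boundary relations. Under a hypothesis on the underlying differential operator,
which the gradient satisfies on every bounded Lipschitz domain, we prove that the
evolution converges weakly, in probability, to a semigroup of the same class, and
we compute its boundary relation. For the wave and Maxwell equations on such
domains, switching between the two standard energy-conserving boundary conditions
produces an absorbing one. Convergence can fail for periodic switching and for
non-selfadjoint boundary relations.
\end{abstract}

\noindent{\footnotesize\textbf{Mathematics subject classification 2020:}
47D06, 47B44, 35L50, 60K37}

\tableofcontents

\section{Introduction}

Staffans and Weiss \cite{SW} introduced a class of maximal monotone operators of
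the form
\begin{equation}\label{eq:SW}
A\subseteq\begin{pmatrix}K^\diamond K&-L^\diamond\\ L&0\end{pmatrix}.
\end{equation}
In boundary control problems $L$ is a restriction of a differential operator $G$,
such as the gradient or the curl, and $K$ depends only on boundary values.
Trostorff \cite{T15} showed that these operators are exactly the realizations
$A_h$ of $\left(\begin{smallmatrix}0&D\\G&0\end{smallmatrix}\right)$ whose
boundary relation $h$ is selfadjoint and monotone. Thus they are parametrized by
the closed non-negative forms on the boundary data space of $G$.

Since such forms can be averaged, one may ask for a product formula: \emph{if we
switch rapidly between $A_{h_1},\dots,A_{h_N}$, does the evolution have a limit,
is the limit again of the form \eqref{eq:SW}, and what is its boundary relation?}
A glance at \eqref{eq:SW} suggests the arithmetic mean of the forms. We show that
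this guess is wrong, and we answer the question for switching governed by an
irreducible finite Markov chain with stationary distribution $(p_j)$. The limit is
$e^{-tA_h}$, where
\begin{equation}\label{eq:law}
(h+\sigma)^{-1}=\sum_{j=1}^N p_j\,(h_j+\sigma)^{-1}
\end{equation}
in the sense of forms. Here $\sigma$ is an operator determined by $G$ and its
minimal realization alone, and its existence is our hypothesis. For the gradient on
a bounded Lipschitz domain, $\sigma$ represents the inner product of
$L_2(\partial\Omega)$, and the $h_j$ may be arbitrary selfadjoint monotone
relations, local or not. The convergence is weak in the state space, locally
uniform in time, and holds in probability.

For instance, let the boundary condition for the wave equation be
$\partial_t\varphi=0$ for a fraction $\theta\in(0,1)$ of the time and
$\partial_\nu\varphi=0$ otherwise. Every sample path conserves energy, but the
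limit satisfies
\[
\partial_\nu\varphi+\frac{\theta}{1-\theta}\,\partial_t\varphi=0 .
\]
The missing energy is carried by waves whose frequency tends to infinity. For
Maxwell's equations on bounded Lipschitz domains we obtain the same law for
constant impedances. In particular, switching evenly between a perfect electric
and a perfect magnetic conductor gives the Silver--M\"uller condition.

Products of this kind are the random evolutions of Griego and Hersh \cite{GH}.
Kurtz's random Trotter formula \cite{Ku72} gives their strong convergence when the
closure of the averaged generator, defined on a common domain, is a generator. In
the example above that average is the minimal operator, so the theorem does not
apply, and strong convergence is false. For the Schr\"odinger equation, rapidly
alternating boundary conditions were studied in \cite{AFMP,FGL}. There the limit is
the unitary group of the form sum, and the Dirichlet condition dominates. The heat
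equation with randomly switching boundary conditions is treated in \cite{LMR,LK,Co}.
The closest of these results is due to Lawley and Keener \cite{LK}: in one space
dimension the mean satisfies a Robin condition in the limit, provided the Dirichlet
fraction tends to zero at a suitable rate. We know of no earlier result of this
type for hyperbolic systems.

We use the perturbed test function method, which goes back to \cite{Ku73}, with
boundary layers as correctors. The main difficulty is that these layers are exactly
large enough to produce fluctuations of order one. Lemma \ref{lem:escape} excludes
this, by a deterministic estimate valid for all weak solutions regardless of their
boundary conditions.

Section 2 collects the facts we need on relations, boundary data spaces and random
evolutions. Section 3 contains the main result (Theorem \ref{thm:main}) and its
proof. In Section 4 we treat the gradient and the curl, and we give counterexamples
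for periodic switching and for non-selfadjoint relations. All Hilbert spaces are
complex, and $\ip{\cdot}{\cdot}$ is linear in its second argument. We write
$\mathbb{C}_+$ for the open right half-plane and $\dom_C$ for the domain of a closed
operator $C$ with the graph norm.

\section{Preliminaries}

\subsection{Selfadjoint monotone relations}

Let $B$ be a Hilbert space. A linear relation $h\subseteq B\oplus B$ is
\emph{monotone} if $\Re\ip xy\ge0$ for all $(x,y)\in h$. Its adjoint $h^*$ consists
of all $(x',y')$ with $\ip y{x'}=\ip x{y'}$ for all $(x,y)\in h$. Selfadjoint
monotone relations are maximal monotone, and so is the adjoint of any linear maximal
monotone relation.

A \emph{closed form} is a function $k:B\to[0,\infty]$ given by $k(x)=|Kx|^2$ on
$\dom(K)$ and $k=\infty$ elsewhere, where $K$ is a closed linear operator with
values in some Hilbert space. We do not require $\dom(K)$ to be dense. Closed forms
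are lower semicontinuous. By \cite[Theorem 5.3]{Ar} and the representation theorems
\cite[Section VI.2]{Ka}, the rule
\begin{equation}\label{eq:form}
(x,y)\in h\iff x\in\dom(K)\ \text{ and }\ \ip y{x'}=\ip{Kx}{Kx'}
\text{ for all }x'\in\dom(K)
\end{equation}
is a bijection between closed forms and selfadjoint monotone relations. One can
always choose $K$ with values in $B$. The form of $h^{-1}$ is
$k^*(y)=\sup_x\,(2\Re\ip yx-k(x))$.

We measure how far a pair is from belonging to $h$ by
\[
\df_h(x,y):=\sup_{(x',y')\in h}\big(-\Re\ip{x-x'}{y-y'}\big).
\]
This is Fitzpatrick's function \cite{Fi} minus $\Re\ip xy$. It vanishes on $h$ if
$h$ is monotone.

\subsection{Boundary data spaces and block operator matrices}

Let $G_0:\dom(G_0)\subseteq E\to H$ and $D_0:\dom(D_0)\subseteq H\to E$ be densely
defined closed operators between Hilbert spaces with $G_0\subseteq G:=-D_0^*$, and
put $D:=-G_0^*$. On $\X:=E\oplus H$ we consider
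\[
T:=\begin{pmatrix}0&D\\G&0\end{pmatrix},\qquad
T_0:=\begin{pmatrix}0&D_0\\G_0&0\end{pmatrix}=-T^*,\qquad
J:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The boundary data spaces are $B:=\mathcal{BD}(G)=\dom_G\ominus\dom(G_0)$ and
$\mathcal{BD}(D)=\dom_D\ominus\dom(D_0)$. They equal $\ker(1-DG)$ and $\ker(1-GD)$,
and $D$ maps the second unitarily onto the first \cite[Section 2.2]{T15}. Using the
orthogonal projections onto these spaces, set
\[
\Gamma_1u:=\pi_{\mathcal{BD}(G)}u,\qquad \Gamma_2w:=D\pi_{\mathcal{BD}(D)}w,\qquad
\Gamma(u,w):=(\Gamma_1u,\Gamma_2w).
\]
Then $\Gamma:\dom_T\to B\oplus B$ is bounded and onto, with kernel $\dom(T_0)$. We
have Green's formula
\begin{equation}\label{eq:green}
\ip{Gu}{w}+\ip u{Dw}=\ip{\Gamma_1u}{\Gamma_2w}_B .
\end{equation}
Indeed, both sides vanish if $u\in\dom(G_0)$ or $w\in\dom(D_0)$, and on the boundary
data spaces the formula is the definition of the graph inner product. In particular,
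$\Re\ip v{Tv}=\Re\ip xy$ if $\Gamma v=(x,y)$. For $h\subseteq B\oplus B$ let $A_h$
be the restriction of $T$ to $\{v\,|\,\Gamma v\in h\}$.

\begin{thm}[{\cite[Theorem 3.1]{T14}, \cite[Theorem 3.2]{T15}}]
The operator $A_h$ is maximal monotone if and only if $h$ is. The operators $A_h$
with $h$ selfadjoint and monotone are precisely the maximal restrictions to $\X$ of
the matrices \eqref{eq:SW} for which
$\binom LK$ is closed, $G_0\subseteq L\subseteq G$ and $K|_{\dom(G_0)}=0$. Here
$L^\diamond$ and $K^\diamond$ are the dual operators with respect to the graph norm
of $\binom LK$.
\end{thm}

For linear maximal monotone $h$, formula \eqref{eq:green} gives
\begin{equation}\label{eq:adj}
A_h^*=JA_{h^*}J .
\end{equation}
The relations $\{0\}\times B$ and $B\times\{0\}$ are selfadjoint. They define the
skew-selfadjoint operators $A_\Dir$ and $A_\Neu$.

We also need the Weyl function, familiar from extension theory \cite{DM}. For
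$\zeta\in\mathbb{C}_+$ and $a\in B$, the operator $\zeta+A_\Dir$ is invertible, so
there are unique $P(\zeta)a\in\ker(\zeta+T)$ and $M(\zeta)a\in B$ with
\[
\Gamma P(\zeta)a=(a,-M(\zeta)a).
\]
We have $P(1)a=(a,-Ga)$, $M(1)=1$ and
\begin{equation}\label{eq:P}
P(\zeta)=P(\mu)-(\zeta-\mu)(\zeta+A_\Dir)^{-1}P(\mu)\qquad(\zeta,\mu\in\mathbb{C}_+).
\end{equation}
Hence $P$ and $M$ are holomorphic with values in $L(B,\dom_T)$ and $L(B)$.

Let $\mu>0$ and $(u,w)=P(\mu)a$. By \eqref{eq:green},
$\mu\ip{u'}u+\mu^{-1}\ip{Gu'}{Gu}=\ip{\Gamma_1u'}{M(\mu)a}$ for all $u'\in\dom(G)$,
and there is a corresponding identity for $w$. It follows that $M(\mu)$ is
selfadjoint, positive and boundedly invertible, and that
\begin{align*}
m_\mu(a)&:=\ip a{M(\mu)a}=\min\{\mu|u|^2+\mu^{-1}|Gu|^2\ |\ \Gamma_1u=a\}
=\mu|P(\mu)a|^2,\\
m_\mu^*(b)&=\ip b{M(\mu)^{-1}b}=\min\{\mu|w|^2+\mu^{-1}|Dw|^2\ |\ \Gamma_2w=b\}.
\end{align*}
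We denote the second minimizer by $R_\mu b$, so that $R_\mu\in L(B,\dom_D)$. Finally,
put
\[
\delta_\mu(a,b):=m_\mu^*(M(\mu)a-b)=m_\mu(a)+m_\mu^*(b)-2\Re\ip ab,\qquad
\delta(a,b):=\limsup_{\mu\to\infty}\delta_\mu(a,b).
\]

\subsection{Random evolutions}

Fix an irreducible continuous-time Markov chain $\xi$ on $\{1,\dots,N\}$, $N\ge2$,
with jump rates $q_{jk}$, stationary distribution $(p_j)$ and an arbitrary initial
distribution. For an $N$-tuple $f$ of vectors we write
\[
\bar f:=\sum_jp_jf_j,\qquad |f|^2:=\sum_jp_j|f_j|^2,\qquad
(Qf)_j:=\sum_{k\ne j}q_{jk}(f_j-f_k),
\]
and we identify vectors with constant tuples. Then $Qf$ has mean zero. By
irreducibility there is $q_0>0$ with
\begin{equation}\label{eq:gap}
\Re\ip f{Qf}=\tfrac12\sum_{j\neq k}p_jq_{jk}|f_j-f_k|^2\ge q_0|f-\bar f|^2 .
\end{equation}
So the restriction $Q_0$ of $Q$ to tuples of mean zero has its finite spectrum in
$\mathbb{C}_+$.

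Let $h_1,\dots,h_N$ be linear maximal monotone relations on $B$ and $\lambda>0$. If
$s\mapsto\xi(\lambda s)$ visits the states $j_1,\dots,j_l$ for times
$\tau_1,\dots,\tau_l$ during $[0,t]$, we put
\[
\Phi_\lambda(t):=e^{-\tau_lA_{h_{j_l}}}\cdots e^{-\tau_1A_{h_{j_1}}}.
\]

\begin{defn}
The relations $h_1,\dots,h_N$ \emph{average to} a linear maximal monotone relation
$h$ if, for all $X_0,\phi\in\X$ and $t_0>0$,
\[
\lim_{\lambda\to\infty}\E\sup_{0\le t\le t_0}
\big|\ip\phi{\Phi_\lambda(t)X_0-e^{-tA_h}X_0}\big|=0 .
\]
\end{defn}

Let $\Y$ be the set of continuous functions $Y:[0,\infty)\to\X$ with $|Y|\le1$ and
$\frac{d}{dt}\ip\psi{Y}=-\ip{T_0\psi}{Y}$ for all $\psi\in\dom(T_0)$. For $z>0$ we
define a seminorm on $\X$ by
\[
\|f\|_z:=\sup_{Y\in\Y}\Big(\int_0^\infty e^{-2zt}|\ip f{Y(t)}|^2dt\Big)^{1/2}
\le\frac{|f|}{\sqrt{2z}} .
\]
Since $Q$ is bounded and monotone, for each $\phi\in\X$ there is a unique tuple
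$\psi^\lambda$ with
\begin{equation}\label{eq:back}
(z+T+\lambda Q)\psi^\lambda=\phi,\qquad \Gamma\psi_j^\lambda\in h_j^*\quad(j=1,\dots,N).
\end{equation}

\begin{lem}\label{lem:mart}
Let $|X_0|\le1$ and $Y(t):=J\Phi_\lambda(t)X_0$. Then $Y\in\Y$ almost surely, and
\[
\int_0^\infty e^{-zt}\ip\phi{Y(t)}\,dt=\ip{\psi^\lambda_{\xi(0)}}{JX_0}+Z,
\]
where $\E Z=0$ and
$\E|Z|^2\le\lambda\sum_{j\ne k}q_{jk}\|\psi_k^\lambda-\psi_j^\lambda\|_z^2$.
\end{lem}

\begin{proof}
While the chain is in state $j$, \eqref{eq:adj} gives
$\frac d{dt}\ip\psi Y=-\ip{T\psi}Y$ whenever $\Gamma\psi\in h_j^*$. Taking
$\psi\in\dom(T_0)$ shows that $Y\in\Y$. Now consider
$e^{-zt}\ip{\psi^\lambda_{\xi(\lambda t)}}{Y(t)}$, which tends to $0$ as
$t\to\infty$. Between jumps its derivative is
$-e^{-zt}\ip{(z+T)\psi^\lambda_{\xi(\lambda t)}}{Y(t)}$. As $Y$ is continuous and
adapted, the sum of its jumps has the compensator
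$-\int e^{-zt}\ip{\lambda(Q\psi^\lambda)_{\xi(\lambda t)}}{Y(t)}\,dt$. By
\eqref{eq:back} the identity follows, with $Z$ the compensated sum of all jumps. This
is the limit of a square integrable martingale starting at $0$, and
\[
\E|Z|^2=\lambda\,\E\int_0^\infty e^{-2zt}\sum_{j\ne k}
\mathbf 1_{\{\xi(\lambda t)=j\}}\,q_{jk}
|\ip{\psi_k^\lambda-\psi_j^\lambda}{Y(t)}|^2dt .\qedhere
\]
\end{proof}

\section{Main result}

From now on $h_1,\dots,h_N$ are selfadjoint monotone relations on $B$, with forms
$k_j=|K_j\cdot|^2$.

\begin{hyp}
There are a Hilbert space $V$ and $\gamma\in L(B,V)$ such that
\begin{enumerate}[(a)]
\item $\limsup_{\mu\to\infty}m_\mu(a)\le|\gamma a|^2$ for all $a\in B$,
\item $\limsup_{\mu\to\infty}m_\mu^*(\gamma^*g)\le|g|^2$ for all $g\in V$.
\end{enumerate}
We put $\sigma:=\gamma^*\gamma$.
\end{hyp}

The hypothesis does not involve the $h_j$. It immediately gives
\begin{equation}\label{eq:match}
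\delta(a,\gamma^*g)\le|\gamma a-g|^2 .
\end{equation}
Since $|\gamma a|^4\le m_\mu(a)\,m_\mu^*(\sigma a)$, it also gives
$m_\mu(a)\to|\gamma a|^2$. Thus $\sigma$ is determined by $G_0$ and $G$. It is a
feedthrough operator for $M$, much as in the theory of regular linear systems
\cite{We}.

\begin{thm}\label{thm:main}
Assume the hypothesis. Let $k$ be the lower semicontinuous envelope of
\[
k^0(x):=\inf\Big\{\sum_jp_j\big(k_j(x_j)+|\gamma(x_j-x)|^2\big)\ \Big|\
\sum_jp_jx_j=x\Big\}\qquad(x\in B).
\]
Then $k$ is a closed form, and $h_1,\dots,h_N$ average to the selfadjoint monotone
relation $h$ associated with $k$. Equivalently, $h$ is given by \eqref{eq:law}: the
form of $(h+\sigma)^{-1}$ is the mean of the forms of the $(h_j+\sigma)^{-1}$.
\end{thm}

Thus the limit is again a Staffans--Weiss semigroup, and it depends on the chain only
through $(p_j)$. The formula for $k^0$ has the shape of the proximal average of convex
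analysis \cite{BGLW}, with $|\gamma\cdot|$ in place of the norm.

We shall deduce the theorem from a criterion which does not use the hypothesis, and
which will also cover Maxwell's equations.

\begin{defn}
Let $\eps>0$. A pair in $B\oplus B$ is \emph{$\eps$-admissible} if it is the mean
$(\bar x,\bar y)$ of pairs $(x_j,y_j)$ with
\[
\df_{h_j}(x_j,y_j)\le\eps,\qquad\delta(x_j-\bar x,\bar y-y_j)\le\eps
\qquad(j=1,\dots,N).
\]
\end{defn}

\begin{prop}\label{prop:crit}
Let $h$ be selfadjoint and monotone. Suppose that every element of $h$ is the limit of
a sequence of $\eps_n$-admissible pairs with $\eps_n\to0$. Then $h_1,\dots,h_N$
average to $h$.
\end{prop}

We begin by constructing the boundary layers. In the next two lemmas,
$\lambda_n\to\infty$ and $a_n,b_n\in B$ satisfy
\begin{equation}\label{eq:seq}
\sup_{\mu\ge\lambda_n}\delta_\mu(a_n,b_n)\to0,\qquad \Re\ip{a_n}{b_n}\le C
\end{equation}
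for some $C\ge0$. For $\zeta\in\mathbb{C}_+$ we define
\begin{equation}\label{eq:layer}
\ell_n(\zeta):=\sqrt{\lambda_n}\,\Big(P(\lambda_n\zeta)a_n+
\big(0,R_{\lambda_n}(M(\lambda_n\zeta)a_n-b_n)\big)\Big).
\end{equation}
This is a holomorphic function of $\zeta$ with values in $\dom_T$, and it is linear in
$(a_n,b_n)$. Its boundary values $\Gamma\ell_n(\zeta)=\sqrt{\lambda_n}(a_n,-b_n)$ do
not depend on $\zeta$.

\begin{lem}\label{lem:layer}
Locally uniformly in $\zeta\in\mathbb{C}_+$,
\[
r_n(\zeta):=(\zeta+\lambda_n^{-1}T)\ell_n(\zeta)\to0\qquad\text{and}\qquad
\Re\zeta\,|\ell_n(\zeta)|^2\le C+o(1).
\]
\end{lem}

\begin{proof}
We drop the index $n$ from $\lambda,a,b$. By \eqref{eq:seq}, the sum
$m_\lambda(a)+m^*_\lambda(b)$ is bounded. By \eqref{eq:P},
\[
\lambda|P(\lambda\zeta)a|^2\le\Big(1+\frac{|\zeta-1|}{\Re\zeta}\Big)^2m_\lambda(a).
\]
If $(u,w)=P(\lambda\zeta)a$, then $\Gamma_2w=-M(\lambda\zeta)a$ and
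$Dw=-\lambda\zeta u$. Hence
$m_\lambda^*(M(\lambda\zeta)a)\le\lambda|w|^2+\lambda|\zeta|^2|u|^2$. So the
holomorphic functions
\[
f_n(\zeta):=M(\lambda)^{-1/2}(M(\lambda\zeta)a-b)
\]
are locally uniformly bounded. For $s\in[1,2]$ we have
$m^*_\lambda\le2m^*_{s\lambda}$, and therefore
$|f_n(s)|^2\le2\delta_{s\lambda}(a,b)\to0$. Vitali's theorem, applied to
$\ip{e_n}{f_n}$ for arbitrary unit vectors $e_n$, shows that $|f_n|\to0$ locally
uniformly.

Put $w':=R_\lambda(M(\lambda\zeta)a-b)$. Then
$\lambda|w'|^2+\lambda^{-1}|Dw'|^2=|f_n(\zeta)|^2$ and
$r_n(\zeta)=(\lambda^{-1/2}Dw',\lambda^{1/2}\zeta w')$. Thus $r_n\to0$, and $\ell_n$ is
locally uniformly bounded. Finally, Green's formula gives
\[
\Re\zeta\,|\ell_n(\zeta)|^2=\Re\ip ab+\Re\ip{\ell_n(\zeta)}{r_n(\zeta)}.\qedhere
\]
\end{proof}

The norms $|\ell_n(\zeta)|$ need not tend to zero. However, no weak solution can
overlap with the layers for a positive proportion of the time.

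\begin{lem}\label{lem:escape}
For all $z>0$ and $\zeta\in\mathbb{C}_+$ we have $\|\ell_n(\zeta)\|_z\to0$.
\end{lem}

\begin{proof}
Let $Y\in\Y$ and $\hat Y(\omega):=\int_0^\infty e^{-(z+i\omega)t}Y(t)\,dt$. Then
$\int|\hat Y|^2d\omega\le\pi/z$ and
\begin{equation}\label{eq:hat}
\ip{(z-i\omega+T)\psi}{\hat Y(\omega)}=\ip\psi{Y(0)}\qquad(\psi\in\dom(T_0)).
\end{equation}
This applies to $\psi=\ell_n(\zeta)-\ell_n(\zeta')$ for every $\zeta'\in\mathbb{C}_+$,
because $\Gamma\psi=0$. Fix $\eta\in(0,1)$ and write $\lambda=\lambda_n$. Below, $c$
depends only on $C$ and $\zeta$, while $c_\eta$ may also depend on $\eta$. All
estimates hold for $n$ beyond a threshold which is independent of $Y$ and $\omega$.

First take $\zeta'=1/\eta$. By Lemma \ref{lem:layer} we have
$|\ell_n(\zeta')|\le c\sqrt\eta$, $|\psi|\le c_\eta$ and $|T\psi|\le c_\eta\lambda$.
So \eqref{eq:hat} yields
$|\omega|\,|\ip\psi{\hat Y(\omega)}|\le c_\eta(\lambda|\hat Y(\omega)|+1)$. Hence there
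is $R\ge1$, depending on $\eta$, such that
\[
|\ip{\ell_n(\zeta)}{\hat Y(\omega)}|\le c\sqrt\eta\,|\hat Y(\omega)|+c_\eta/|\omega|
\qquad(|\omega|\ge R\lambda).
\]

For $|\omega|\le R\lambda$ take $\zeta'=\eta-i\omega/\lambda$. These points lie in a
fixed compact subset of $\mathbb{C}_+$, and
\[
(z-i\omega+T)\psi=(z-i\omega-\lambda\zeta)\ell_n(\zeta)-(z-\lambda\eta)\ell_n(\zeta')
+\lambda\big(r_n(\zeta)-r_n(\zeta')\big).
\]
The coefficient of $\ell_n(\zeta)$ has modulus at least $\frac\lambda2\Re\zeta$. Since
$|\ell_n(\zeta')|\le c/\sqrt\eta$ and $r_n\to0$, the other two terms have norm at most
$c\lambda\sqrt\eta$. Thus \eqref{eq:hat} gives
\[
|\ip{\ell_n(\zeta)}{\hat Y(\omega)}|\le c\sqrt\eta\,|\hat Y(\omega)|+c_\eta/\lambda
\qquad(|\omega|\le R\lambda).
\]

We square both estimates and integrate over $\omega$. By Plancherel's theorem,
$\|\ell_n(\zeta)\|_z^2\le c\eta/z+c_\eta/\lambda_n$. Now let $n\to\infty$ and then
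$\eta\to0$.
\end{proof}

Next we use the layers as correctors in \eqref{eq:back}.

\begin{lem}\label{lem:res}
Under the assumptions of Proposition \ref{prop:crit}, let $z>0$, $\phi\in\X$ and
$\psi:=(z+A_h)^{-1}\phi$. Then for all $j,k$, as $\lambda\to\infty$,
\[
\psi_j^\lambda\to\psi\qquad\text{and}\qquad
\sqrt\lambda\,\|\psi_k^\lambda-\psi_j^\lambda\|_z\to0 .
\]
\end{lem}

\begin{proof}
It suffices to show that every sequence $\lambda_n\to\infty$ has a subsequence along
which the claim holds. Choose $\eps_n$-admissible pairs
$(\bar x_n,\bar y_n)\to\Gamma\psi$, which are the means of pairs $(x_{n,j},y_{n,j})$,
and put
\[
a_{n,j}:=x_{n,j}-\bar x_n,\qquad b_{n,j}:=\bar y_n-y_{n,j}.
\]
After passing to a subsequence of $(\lambda_n)$ and relabelling it, we have
$\delta_\mu(a_{n,j},b_{n,j})\le2\eps_n$ for all $\mu\ge\lambda_n$ and all $j$. In
particular, $\Re\ip{a_{n,j}}{b_{n,j}}\ge-\eps_n$. Since $(0,0)\in h_j$, we also have
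\[
\sum_jp_j\Re\ip{a_{n,j}}{b_{n,j}}
=\Re\ip{\bar x_n}{\bar y_n}-\sum_jp_j\Re\ip{x_{n,j}}{y_{n,j}}
\le\Re\ip{\bar x_n}{\bar y_n}+\eps_n .
\]
So \eqref{eq:seq} holds for each $j$. Let $\ell_n(\zeta)$ and $r_n(\zeta)$ now denote
the tuples of the corresponding layers \eqref{eq:layer} and their remainders. By
linearity they have mean zero. With a positively oriented contour in $\mathbb{C}_+$
around the spectrum of $Q_0$, define
\[
c_n:=\frac1{2\pi i}\oint(\zeta-Q_0)^{-1}\ell_n(\zeta)\,d\zeta,\qquad
\rho_n:=\frac1{2\pi i}\oint(\zeta-Q_0)^{-1}r_n(\zeta)\,d\zeta .
\]
Both tuples have mean zero, and
$\Gamma c_{n,j}=\sqrt{\lambda_n}(a_{n,j},-b_{n,j})$. From
$Q_0(\zeta-Q_0)^{-1}=\zeta(\zeta-Q_0)^{-1}-1$ and $\oint\ell_n\,d\zeta=0$ we get
\[
(Q+\lambda_n^{-1}T)c_n=\rho_n .
\]
By Lemma \ref{lem:layer}, $c_n$ is bounded and $\rho_n\to0$. By Lemma \ref{lem:escape}
and dominated convergence on the contour, $\|c_{n,j}\|_z\to0$ for each $j$.

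Choose $\chi_n\to\psi$ in $\dom_T$ with $\Gamma\chi_n=(\bar x_n,\bar y_n)$, and put
\[
e_n:=\psi^{\lambda_n}-\chi_n-\lambda_n^{-1/2}c_n .
\]
Then $\Gamma e_{n,j}=\Gamma\psi_j^{\lambda_n}-(x_{n,j},y_{n,j})$ with
$\Gamma\psi_j^{\lambda_n}\in h_j^*=h_j$. Hence
$\Re\ip{e_{n,j}}{Te_{n,j}}\ge-\eps_n$. Moreover,
\[
(z+T+\lambda_nQ)e_n=(z+T)(\psi-\chi_n)-z\lambda_n^{-1/2}c_n-\sqrt{\lambda_n}\,\rho_n .
\]
We take the inner product with $e_n$, and use \eqref{eq:gap} and $\bar\rho_n=0$:
\[
z|e_n|^2+q_0\lambda_n|e_n-\bar e_n|^2
\le\eps_n+o(1)\,|e_n|+|\rho_n|\sqrt{\lambda_n}\,|e_n-\bar e_n| .
\]
It follows that $e_n\to0$ and $\sqrt{\lambda_n}(e_n-\bar e_n)\to0$. The first limit
gives $\psi_j^{\lambda_n}\to\psi$. The second gives
\[
\sqrt{\lambda_n}\,(\psi_k^{\lambda_n}-\psi_j^{\lambda_n})-(c_{n,k}-c_{n,j})\to0
\quad\text{in }\X,
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
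Let $|X_0|\le1$, $\phi\in\dom(T_0)$ and
\[
g_\lambda(t):=\ip\phi{J\Phi_\lambda(t)X_0-Je^{-tA_h}X_0}.
\]
By \eqref{eq:adj},
$\ip{(z+A_h)^{-1}\phi}{JX_0}=\ip\phi{J(z+A_h)^{-1}X_0}$. Hence Lemmas \ref{lem:mart}
and \ref{lem:res} show that $\int_0^\infty e^{-zt}g_\lambda(t)\,dt\to0$ in mean square,
for every $z>0$.

The functions $g_\lambda$ are bounded by $2|\phi|$ and have Lipschitz constant at most
$2|T_0\phi|$. The set of all functions with these two properties is compact under
locally uniform convergence. On this set, the map sending a function to the values of
its Laplace transform at $z=1,2,\dots$ is continuous and injective, and thus a
homeomorphism onto its image. Therefore $\sup_{t\le t_0}|g_\lambda(t)|\to0$ in
probability, and by boundedness also in expectation. As $J\dom(T_0)$ is dense and all
the evolutions are contractive, the claim follows.
\end{proof}

It remains to verify the criterion for the relation in Theorem \ref{thm:main}.

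\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda$ be the closure in $B\oplus(B^N\oplus V^N)$ of the linear space
\[
\Lambda_0:=\Big\{\Big(\bar x,\big((K_jx_j)_j,(\gamma(x_j-\bar x))_j\big)\Big)\ \Big|\
x_j\in\dom(K_j)\Big\},
\]
where tuples carry the weighted norm of Section 2.3. Let $Kx$ be the element $\kappa$
of least norm with $(x,\kappa)\in\Lambda$, whenever there is one. The graph of $K$ is
the orthogonal complement in $\Lambda$ of the pairs $(0,\kappa)\in\Lambda$. So $K$ is a
closed linear operator. The form $|K\cdot|^2$ is lower semicontinuous and bounded above
by $k^0$. Approximating $(x,Kx)$ from $\Lambda_0$ shows that it is the envelope $k$.

Let $(x,y)\in h$ and write $Kx=((\kappa_j)_j,(g_j)_j)$. Then $\bar g=0$. By
\eqref{eq:form} and the choice of $Kx$, we have $\ip y{x'}=\ip{Kx}{\kappa'}$ for all
$(x',\kappa')\in\Lambda$. We insert the elements of $\Lambda_0$ for which only $x_j$ is
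non-zero. With $y_j:=y-\gamma^*g_j$ this gives
\[
\ip{y_j}{x'}=\ip{\kappa_j}{K_jx'}\qquad(x'\in\dom(K_j)).
\]
Note that $\bar y=y$. For $x_j\in\dom(K_j)$ and $(x',y')\in h_j$ we obtain
\[
\Re\ip{y_j-y'}{x_j-x'}=\Re\ip{\kappa_j-K_jx'}{K_jx_j-K_jx'}
\ge-\tfrac14|\kappa_j-K_jx_j|^2 .
\]
Together with \eqref{eq:match}, this yields
\[
\df_{h_j}(x_j,y_j)\le\tfrac14|\kappa_j-K_jx_j|^2,\qquad
\delta(x_j-\bar x,\bar y-y_j)\le|\gamma(x_j-\bar x)-g_j|^2 .
\]
Since $(x,Kx)\in\Lambda$, the $x_j$ can be chosen so that these bounds and
$|\bar x-x|$ are arbitrarily small. So Proposition \ref{prop:crit} applies.

Finally, let $s:=|\gamma\cdot|^2$. Since
$\sum_jp_js(x_j-\bar x)=\sum_jp_js(x_j)-s(\bar x)$, we have
\begin{equation}\label{eq:par}
(k^0+s)(x)=\inf\Big\{\sum_jp_j(k_j+s)(x_j)\ \Big|\ \sum_jp_jx_j=x\Big\}.
\end{equation}
As $s$ is continuous, it follows that $(k+s)^*=(k^0+s)^*=\sum_jp_j(k_j+s)^*$. This is
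\eqref{eq:law}.
\end{proof}

\section{Examples}

Throughout this section $\Omega\subseteq\mathbb{R}^d$ is a bounded Lipschitz domain
with outer normal $\nu$, and $\varrho:=\operatorname{dist}(\cdot,\partial\Omega)$. We
write $\|\cdot\|$ for the norm of $L_2(\partial\Omega)$. ``Smooth'' means smooth on a
neighbourhood of $\overline\Omega$. Note that $1-e^{-\mu\varrho}\in H_0^1(\Omega)$.

\begin{lem}\label{lem:mink}
For every continuous function $F$ on $\overline\Omega\times S^{d-1}$,
\[
\lim_{\mu\to\infty}\mu\int_\Omega F(\cdot,\nabla\varrho)\,e^{-\mu\varrho}
=\int_{\partial\Omega}F(\cdot,-\nu).
\]
\end{lem}

\begin{proof}
The Minkowski content of $\partial\Omega$ equals its surface measure
$|\partial\Omega|$ \cite[3.2.39]{Fe}. Therefore
$\mu\int_{\mathbb{R}^d}e^{-\mu\varrho}\to2|\partial\Omega|$. The functions
$f_\mu:=\mathbf 1_\Omega(1-e^{-\mu\varrho})$ converge to $\mathbf 1_\Omega$ in $L_1$,
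and $\nabla f_\mu=\mathbf 1_\Omega\,\mu e^{-\mu\varrho}\nabla\varrho$. Lower
semicontinuity of the total variation gives
$\liminf\mu\int_\Omega e^{-\mu\varrho}\ge|\partial\Omega|$, and the same holds for the
exterior of $\Omega$. Hence both integrals converge to $|\partial\Omega|$. Thus the
measures $\nabla f_\mu$ converge weakly$^*$ to $-\nu$ times surface measure, and their
total variations converge too. The claim is now Reshetnyak's continuity theorem
\cite[Theorem 2.39]{AFP}.
\end{proof}

\subsection{The gradient}

Let $G$ and $G_0$ be the gradient on $H^1(\Omega)$ and $H_0^1(\Omega)$, so that
$D=\dive$. Let $\gamma:B\to L_2(\partial\Omega)$ be the trace. For
$0\le\alpha\in L_\infty(\partial\Omega)$, the form $\int_{\partial\Omega}\alpha|\gamma x|^2$
describes the condition $w\cdot\nu=\alpha u$. With $u=\partial_t\varphi$ and
$w=-\nabla\varphi$, this reads $\partial_\nu\varphi+\alpha\partial_t\varphi=0$. By
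$\alpha\equiv\infty$ we mean the Dirichlet relation.

\begin{thm}\label{thm:wave}
The trace $\gamma$ satisfies the hypothesis. Hence Theorem \ref{thm:main} applies to
all selfadjoint monotone $h_1,\dots,h_N$. In particular, suppose that $h_j$ is the
condition $w\cdot\nu=\alpha_ju$, where $0\le\alpha_j\in L_\infty(\partial\Omega)$ or
$\alpha_j\equiv\infty$, and not all $\alpha_j$ are infinite. Then the $h_j$ average to
the condition $w\cdot\nu=\alpha u$, where
\begin{equation}\label{eq:alpha}
\frac1{1+\alpha}=\sum_j\frac{p_j}{1+\alpha_j}.
\end{equation}
\end{thm}

\begin{proof}
We use two standard inequalities for Lipschitz domains. For $u\in H^1(\Omega)$, $r>0$
and $\mu\ge1$,
\[
\int_{\Omega\cap\{\varrho<r\}}|u|^2\le Cr|u|_{H^1}^2,\qquad
\|u\|^2\le C(\mu|u|^2+\mu^{-1}|\nabla u|^2).
\]
The function $ue^{-\mu\varrho}$ has the same boundary data as $u$, so it is a
competitor for $m_\mu(\Gamma_1u)$. By the first inequality,
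$m_\mu(\Gamma_1u)\le C'|u|_{H^1}^2$ for all $\mu\ge1$. For smooth $u$, Lemma
\ref{lem:mink} gives
\[
m_\mu(\Gamma_1u)\le2\mu\int_\Omega|u|^2e^{-2\mu\varrho}+o(1)\to\|u\|^2 .
\]
Now (a) follows by density.

The second inequality says that $\|\gamma a\|^2\le Cm_\mu(a)$. Hence
$m_\mu^*(\gamma^*g)\le C\|g\|^2$ for $\mu\ge1$. For a smooth vector field $w$ we have
$\Gamma_2w=\gamma^*(w\cdot\nu)$ by \eqref{eq:green}. The competitor
$we^{-\mu\varrho}$ and Lemma \ref{lem:mink} give
\[
\limsup_{\mu\to\infty}m_\mu^*(\gamma^*(w\cdot\nu))
\le\tfrac12\big(\|w\|^2+\|w\cdot\nu\|^2\big).
\]
Letting $w\to g\nu$ in $L_2(\partial\Omega)^d$ and using the uniform bound, we obtain
(b).

For the last statement we use \eqref{eq:par}. The minimum of
$\sum_jp_j\int(1+\alpha_j)|g_j|^2$ over $g_j\in L_2(\partial\Omega)$ with
$\bar g=\gamma x$ is $\int(1+\alpha)|\gamma x|^2$. It is attained at
$g_j=\frac{1+\alpha}{1+\alpha_j}\gamma x$. Put $x_j=0$ if $\alpha_j$ is infinite.
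Approximate all but one of the other $g_j$ by traces $\gamma x_j$, and determine the
remaining $x_j$ from $\bar x=x$. This shows that $k^0(x)=\int\alpha|\gamma x|^2$, which
is continuous in $x$.
\end{proof}

\begin{rem}
For $(\alpha_1,\alpha_2)=(\infty,0)$ and $p_1=\theta$ we get
$\alpha=\theta/(1-\theta)$. Here every $\Phi_\lambda(t)$ is unitary, whereas
$e^{-tA_h}$ is not isometric. So weak convergence cannot be replaced by strong
convergence in Theorem \ref{thm:main}.
\end{rem}

\subsection{The curl}

Let $d=3$, $G=-D=\curl$ and $G_0=-D_0=\curl_0$, the closure of the curl on test
fields. Write $w_\tau$ for the tangential part of $w$ on $\partial\Omega$, and put
\[
W:=\{u\in\dom(\curl)\ |\ \nu\times u\in L_2(\partial\Omega)^3\}.
\]
Smooth fields are dense in $W$ with respect to the norm
$(|u|^2+|\curl u|^2+\|\nu\times u\|^2)^{1/2}$ \cite{BBCD}. Hence
\begin{equation}\label{eq:maxgreen}
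\ip{\Gamma_1u}{\Gamma_2w}=\ip{\nu\times u}{w_\tau}_{L_2(\partial\Omega)}
\qquad(u,w\in W).
\end{equation}
For $0<\alpha<\infty$ let $h(\alpha)$ be the relation of the closed form
$\alpha\|\nu\times x\|^2$ on $B\cap W$. Testing \eqref{eq:form} with smooth fields and
using their density, we see that
\[
\Gamma(u,w)\in h(\alpha)\iff u,w\in W\text{ and }w_\tau=\alpha\,\nu\times u .
\]
The perfect conductors are $h(0):=B\times\{0\}$ and $h(\infty):=\{0\}\times B$. The
tangential trace is not bounded from $B$ to $L_2(\partial\Omega)^3$, so we apply
Proposition \ref{prop:crit} directly.

\begin{thm}
Let $\alpha_1,\dots,\alpha_N\in[0,\infty]$ be constants, not all zero and not all
infinite. Then $h(\alpha_1),\dots,h(\alpha_N)$ average to $h(\alpha)$, with $\alpha$
given by \eqref{eq:alpha}.
\end{thm}

\begin{proof}
For a smooth field $u$ and a smooth function $f$, put
$u_\mu:=(u-f\nabla\varrho)e^{-\mu\varrho}$. Then
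\begin{gather*}
u-u_\mu=u(1-e^{-\mu\varrho})+\mu^{-1}f\,\nabla(1-e^{-\mu\varrho})\in\dom(\curl_0),\\
\curl u_\mu=e^{-\mu\varrho}
(\curl u-\mu\nabla\varrho\times u-\nabla f\times\nabla\varrho).
\end{gather*}
By Lemma \ref{lem:mink},
$\limsup m_\mu(\Gamma_1u)\le\frac12(\|u+f\nu\|^2+\|\nu\times u\|^2)$. Letting
$f\to-u\cdot\nu$ in $L_2(\partial\Omega)$ gives
$\limsup m_\mu(\Gamma_1u)\le\|\nu\times u\|^2$. The same competitors give
$\limsup m_\mu^*(\Gamma_2w)\le\|w_\tau\|^2$ for smooth $w$. By \eqref{eq:maxgreen},
\[
\delta(\Gamma_1u,\Gamma_2w)\le\|\nu\times u-w_\tau\|^2\qquad(u,w\text{ smooth}).
\]

We have $0<\alpha<\infty$. Every element of $h(\alpha)$ can be written as
$(\Gamma_1u^0,\alpha\Gamma_2w^0)$ with $u^0,w^0\in W$ and
$w^0_\tau=\nu\times u^0$. Approximate $u^0,w^0$ in $W$ by smooth fields $u,w$. Then
$\eta:=\|\nu\times u-w_\tau\|^2$ becomes arbitrarily small. Set
\[
s_j:=\frac{1+\alpha}{1+\alpha_j},\qquad x_j:=s_j\Gamma_1u,\qquad
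y_j:=(1+\alpha-s_j)\Gamma_2w .
\]
Then $(\bar x,\bar y)=(\Gamma_1u,\alpha\Gamma_2w)$ and
\[
\delta(x_j-\bar x,\bar y-y_j)=(s_j-1)^2\delta(\Gamma_1u,\Gamma_2w)\le(s_j-1)^2\eta .
\]
If $\alpha_j\in\{0,\infty\}$, then $(x_j,y_j)\in h(\alpha_j)$. Otherwise
$y_j=\alpha_js_j\Gamma_2w$, and for $(x',y')\in h(\alpha_j)$ formula
\eqref{eq:maxgreen} gives
\[
\Re\ip{x_j-x'}{y_j-y'}
=\alpha_j\Re\ip{s_j\,\nu\times u-\nu\times x'}{s_jw_\tau-\nu\times x'}
\ge-\tfrac14\alpha_js_j^2\eta .
\]
So Proposition \ref{prop:crit} applies.
\end{proof}

\subsection{Two counterexamples}

First we show that random switching cannot be replaced by the usual Trotter product.
Resonances between a switching period and the travel time are also known for on-off
damping \cite{MV}.

\begin{example}
Let $G$ be the derivative on $\Omega=(0,1)$. The functions $u\pm w$ travel with
velocities $\pm1$. At an endpoint they are exchanged, with the factor $+1$ under
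$A_\Neu$ and $-1$ under $A_\Dir$. During the time interval $[0,2]$, almost every
characteristic is reflected at two times $s$ and $s+1$, and then returns to its initial
position and direction. Suppose that the two conditions alternate in steps of length
$1/n$. Then both reflections see the same condition exactly when $n$ is even. Hence
\[
\big(e^{-A_\Neu/n}\,e^{-A_\Dir/n}\big)^n=(-1)^n,
\]
which does not converge weakly. In contrast, random switching with $p_1=p_2=\frac12$
leads to $\alpha=1$, and then $e^{-2A_h}=0$.
\end{example}

Finally, the selfadjointness which characterizes the class \eqref{eq:SW} cannot be
dropped from Theorem \ref{thm:main}, even if we allow an arbitrary limit.

\begin{prop}
Let $G$ be the gradient on a bounded Lipschitz domain in $\mathbb{R}^d$, $d\ge2$. Let
$\xi$ be the stationary two-state chain with $q_{12}=q_{21}=\frac12$. There are compact
skew-selfadjoint operators $h_1,h_2\in L(B)$, vectors $\phi,X_0\in\X$ and $t>0$ such
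that $\E\ip\phi{\Phi_\lambda(t)X_0}$ has no limit as $\lambda\to\infty$.
\end{prop}

\begin{proof}
The space $B$ is infinite-dimensional, and $\gamma$ is compact and injective. So
$\ran\gamma^*$ is a dense proper subspace of $B$. Fix a unit vector
$e\notin\ran\gamma^*$, and let $\Pi$ be the orthogonal projection onto its span. For
$S$ in the real Banach space $\mathcal S$ of compact selfadjoint operators on $B$, put
\[
v_\mu:=(M(\mu)+iS)^{-1}e,\qquad f_S(\mu):=\ip e{v_\mu}.
\]
Then $\Re f_S(\mu)=m_\mu(v_\mu)$. We claim that the open sets
\[
O_n:=\{S\,|\,\exists\mu>n:|f_S(\mu)|>n\},\qquad
O_n':=\{S\,|\,\exists\mu>n:|f_S(\mu)|<1/n\}
\]
are dense in $\mathcal S$.

The operators $S$ of finite rank with $\ran S\subseteq\ran\gamma^*$ are dense. For such
$S$ and $a\in\ker S$,
\[
|\ip ae|^2=|\ip a{M(\mu)v_\mu}|^2\le m_\mu(a)\,|f_S(\mu)| .
\]
If $\liminf_{\mu\to\infty}|f_S(\mu)|$ were finite, Theorem \ref{thm:wave} would give
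$|\ip ae|\le C\|\gamma a\|$ on $\ker S$. Then $e-\gamma^*g\perp\ker S$ for some $g$. So
$e\in\ran\gamma^*+\ran S=\ran\gamma^*$, a contradiction. Hence $S\in O_n$.

Next let $S_0\in\mathcal S$ have finite rank. Since $\gamma$ is compact, there are
$a\in\ker S_0\cap\{e\}^\perp$ of arbitrarily large norm with $\|\gamma a\|^2<1/n$. The
operator
\[
S:=S_0+i|a|^{-2}\big(\ip e\cdot\,a-\ip a\cdot\,e\big)\in\mathcal S
\]
has distance $1/|a|$ from $S_0$ and satisfies $iSa=e$. Therefore
\[
f_S(\mu)=-\ip a{iSv_\mu}=\ip a{M(\mu)v_\mu}.
\]
The Cauchy--Schwarz inequality gives $|f_S(\mu)|\le m_\mu(a)$, and
$m_\mu(a)\to\|\gamma a\|^2$. Hence $S\in O_n'$, and the claim is proved.

By Baire's theorem there is $S$ such that $|f_S(\mu)|$ has lower limit $0$ and upper
limit $\infty$. Put $h_1:=-i(S+\Pi)$ and $h_2:=-i(S-\Pi)$. Choose $\psi_0$ with
$\Gamma\psi_0=(0,e)$, and solve \eqref{eq:back} with $z=1$ and right-hand side
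$\phi_0:=(1+T)\psi_0$. Here $Qf=f-\bar f$. So the solution has the components
\[
\psi_0+P(1)x\pm P(\mu)a,\qquad\mu:=1+\lambda,
\]
for some $x,a\in B$ depending on $\lambda$. The boundary conditions are
\[
e-x\mp M(\mu)a=i(S\pm\Pi)(x\pm a).
\]
Subtracting and adding them gives $a=-i(M(\mu)+iS)^{-1}\Pi x$ and
$(1+iS+f_S(\mu)\Pi)x=e$. With $\beta:=\ip e{(1+iS)^{-1}e}\ne0$ we obtain
\[
\ip ex=\frac{\beta}{1+\beta f_S(1+\lambda)},
\]
which has both $\beta$ and $0$ as limit points. Let $X_0:=JP(1)e$. Since $P(1)$ is an
isometry, Lemma \ref{lem:mart} gives
\[
\int_0^\infty e^{-t}\,\E\ip{J\phi_0}{\Phi_\lambda(t)X_0}\,dt
=\ip{\psi_0}{P(1)e}+\ip xe .
\]
The right-hand side diverges. By dominated convergence, the integrand must diverge for
some $t>0$.
\end{proof}

\end{document}
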